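# OSPF Is Within a Polylogarithmic Factor of Optimal Router Load on Minor-Free Networks with Gravity Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under OSPF, an operator controls routes only through link weights. Fortz and Thorup observed experimentally that good weights nearly match an optimal multi-commodity flow, but they also built planar networks on which every weight setting loses a polynomial factor in link utilization. We prove positive worst-case results for $n$-node networks with bidirectional links that exclude a fixed minor, such as planar networks. Weights may have $O(n)$ bits.

For every gravity demand matrix, there exist weights whose maximum router load is within a factor $O(\log^5 n)$ of that of the best unrestricted routing. For link utilization the factor is $O(U\log^5 n)$, where $U$ is the largest total capacity at a router divided by the smallest link capacity. The linear dependence on $U$ is necessary. For an arbitrary demand matrix, there exist weights that carry a $1-\varepsilon$ fraction of the traffic with $O(\varepsilon^{-1}\log^6 n)$ times the optimal router load. All these routings use unique shortest paths.

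**Keywords:** traffic engineering, shortest path routing, planar networks, confluent flows

## 1. Introduction

A demand matrix has quadratically many entries, while shortest path routing offers just one parameter per arc. Nevertheless, the local search of Fortz and Thorup [10] usually finds weights that perform almost as well as unrestricted routing. Their worst-case example shows that this cannot always happen, and they regarded it as contrived. This leaves the question of which natural networks and demands provably admit good weights.

### 1.1. The general routing problem

A network is a connected simple graph $G=(N,E)$ with $n\ge2$ nodes. Each edge represents two opposite arcs. A demand matrix specifies an amount $D(s,t)\ge0$ for each pair $s\ne t$, and $|D|$ is its total.

A *general routing* distributes each demand over arbitrary paths. The *load* of a node is the total flow on the paths containing it, including those that start or end there. Let $\lambda_{\rm OPT}(D)$ be the smallest possible maximum load.

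If arcs have capacities, the *utilization* of an arc is its flow divided by its capacity. We write

$$U=\frac{\max_v(\text{total capacity of the arcs incident with }v)}{\text{smallest arc capacity}}.$$

Thus $U=O(1)$ when degrees are bounded and capacities are comparable.

We call $D$ a *$\gamma$-gravity matrix* if there are nonnegative numbers $a_s,b_t$ with

$$a_sb_t\le D(s,t)\le\gamma\,a_sb_t\qquad(s\ne t).$$

The case $\gamma=1$ is the standard gravity model of backbone traffic [16].

### 1.2. The OSPF weight setting problem

Each arc receives a positive integer weight, and opposite arcs may receive different weights. Traffic follows shortest paths and splits evenly when a router has several next hops. Let $\lambda_{\rm OSPF}(D)$ be the smallest maximum load over all weight settings. As in the worst-case example of [10], we do not impose the 16-bit limit of the deployed protocol.

### 1.3. Our results

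Suppose that $G$ excludes a fixed minor. We prove the following.

- For gravity demands, $\lambda_{\rm OSPF}=O(\log^5 n)\,\lambda_{\rm OPT}$. The same holds with high probability for the random demand model of [10].
- For gravity demands, the gap in maximum utilization is $O(U\log^5 n)$. It is $\Omega(U)$ on some planar networks. So in this setting a polynomial gap requires a router whose capacity far exceeds that of some link.
- For every demand matrix, all but an $\varepsilon$ fraction of the traffic can be carried with maximum load $O(\varepsilon^{-1}\log^6 n)\,\lambda_{\rm OPT}$.

The bounds on load need no assumption on degrees or path lengths. They are existence results, with weights of $O(n)$ bits. We have not been able to remove the $\varepsilon$ fraction for arbitrary demands.

### 1.4. Technical contributions

Rounding a multi-commodity flow to one path per demand is not enough, because unique shortest paths must agree between any two nodes that they visit in the same order. We therefore generate all routes from just two trees, oriented in a common acyclic order. A demand follows the first tree from its source until it meets the path of its destination in the second tree. It then follows that path backward. Such routes can always be made unique shortest paths.

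The two trees must meet quickly without becoming overloaded. We braid them inside a large grid minor, so that they cross once in each of $O(\log n)$ shrinking zones. The main obstacle is traffic originating inside the grid, which merges with any tree path that it touches. We control it with a rounding lemma for confluent flows and with a sweep that keeps rounding errors from multiplying between zones.

### 1.5. Related work

Chiesa, Kindler and Schapira [7] ruled out constant-factor approximation of optimal OSPF weights unless P = NP. They also proved that even splitting is optimal on Clos networks. For unique shortest paths, Bley [2] gave an $O(|E|)$-approximation for utilization, polynomial hardness, and gaps of $\Omega(n^2)$. Parham et al. [11] studied gaps when waypoints may be chosen along with weights. Bentert and Schmid [1] showed that a version with unique paths and waypoints is NP-hard on planar networks. Optimal routing becomes possible if routers may split traffic unevenly [14, 15]. We know of no earlier subpolynomial bound on the OSPF gap for planar networks, even with bounded degrees, equal capacities and gravity demands.

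We use the confluent flow theorem of Chen et al. [5] and the linear grid minor theorem of Demaine and Hajiaghayi [8]. The strategy of decomposing into well-linked instances and routing through a grid is due to Chekuri, Khanna and Shepherd [3, 4], whose paths need not be shortest paths. Two crossing families of paths also underlie the familiar row-then-column routing on meshes. Our trimming procedure resembles proofs of Pym's linkage theorem [12], and our rounding lemma builds on the random merging of [6].

### 1.6. Contents

Section 2 states the theorems and reduces them to a single one. Section 3 constructs weights from two trees, and Section 4 treats confluent flows. Section 5 brings the traffic onto a grid, and Section 6 braids the trees. Section 7 concludes. The choice of the grid is deferred to Appendix A.

## 2. Gap between general routing and OSPF

Throughout, $G$ excludes a fixed graph $H$ as a minor. Hidden constants depend only on $H$.

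The *random demand model* of [10] sets
$$D(s,t)=\kappa\,O_sI_tC_{st}\,\eta_{st}.$$
Here $\kappa$ is a scale factor and $\eta_{st}\in[e^{-1/2},1]$ depends on distance. We take the variables $O_s,I_t,C_{st}$ to be independent and uniform on $[0,1]$.

**Theorem 1.** *If $D$ is a $\gamma$-gravity matrix, then $\lambda_{\rm OSPF}(D)=O(\gamma\log^5 n)\,\lambda_{\rm OPT}(D)$. In the random demand model, $\lambda_{\rm OSPF}(D)=O(\log^5 n)\,\lambda_{\rm OPT}(D)$ with probability at least $1-ne^{-\Omega(n)}$.*

**Theorem 2.** *For every $D$ and every $0<\varepsilon<1$, there is a demand matrix $D'\le D$ with $|D'|\ge(1-\varepsilon)|D|$ and*
$$\lambda_{\rm OSPF}(D')=O(\varepsilon^{-1}\log^6 n)\,\lambda_{\rm OPT}(D).$$

Both follow from a statement whose hypothesis involves only the total traffic of each router. Define the *mass* of a node by
$$\mu(v)=\sum_{u\ne v}\bigl(D(v,u)+D(u,v)\bigr).$$
Nodes of positive mass are *terminals*. A *separation* is a pair $(A,B)$ with $A\cup B=N$ and no edge between $A\setminus B$ and $B\setminus A$. Its *separator* is $A\cap B$, and its *order* is $|A\cap B|$. We call $D$ *$\alpha$-linked* if every separation satisfies
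$$\min\{\mu(A),\mu(B)\}\le\alpha|A\cap B|.\tag{1}$$

**Theorem 3.** *If $D$ is $\alpha$-linked, there are weights at most $3^{n+1}$ under which every positive demand has a unique shortest path and every node has load $O(\alpha\log^5 n)$.*

**Proof that Theorem 3 implies Theorem 1:** Put $\lambda=\lambda_{\rm OPT}(D)$. For a separation $(A,B)$, write $Z=A\cap B$, $A_0=A\setminus B$ and $B_0=B\setminus A$. Extend $D$ additively to pairs of sets.

Every demand that is not inside $A_0$ or inside $B_0$ must visit $Z$. These demands therefore total at most $\lambda|Z|$. Hence
$$\mu(A)\le2D(A_0,A_0)+2\lambda|Z|,\tag{2}$$
and similarly for $B$. For a $\gamma$-gravity matrix,
$$D(A_0,A_0)D(B_0,B_0)\le\gamma^2D(A_0,B_0)D(B_0,A_0)\le(\gamma\lambda|Z|/2)^2.$$
By (2), $D$ is $(\gamma+2)\lambda$-linked.

In the random model, $\Pr[I_tC_{st}<1/100]\le1/5$, and for fixed $s$ these events are independent. By a Chernoff bound, with probability at least $1-ne^{-\Omega(n)}$ each $s$ has at most $n/4$ such indices $t$. Assume this holds, and name the sides so that $|B|\ge n/2$. Each $s\in A_0$ sends at most $\kappa O_sn$ in total and at least $\kappa O_sn/700$ into $B$. Thus $D(A_0,A_0)\le700\lambda|Z|$, and $D$ is $1402\lambda$-linked. □

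**Proof that Theorem 3 implies Theorem 2:** We use a decomposition in the style of [4]. Fix a general routing with maximum load $\lambda=\lambda_{\rm OPT}(D)$, and put $\alpha=2\lambda(1+\log_2n)/\varepsilon$. We maintain disjoint connected clusters, starting with $N$, such that every surviving flow path lies in one cluster. Masses always refer to the surviving flow.

Suppose that the graph induced by a cluster has a separation $(A,B)$ violating (1), with $|A|\le|B|$. Delete its separator and all flow paths meeting it, and replace the cluster by the remaining components. The lost flow is at most
$$\lambda|A\cap B|<\lambda\mu(A)/\alpha.$$
Each node of $A$ is deleted or moves to a cluster of at most half the size. So a node belongs to $A$ in at most $1+\log_2n$ steps. The total loss is at most $(\lambda/\alpha)(1+\log_2n)\cdot2|D|=\varepsilon|D|$.

At the end, the surviving demands $D'$ are $\alpha$-linked within each cluster. Apply Theorem 3 to each cluster that has demands. Give all other arcs a weight exceeding the sum of the weights so obtained. □

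**Corollary 4.** *For a $\gamma$-gravity matrix, the best OSPF routing has maximum utilization $O(\gamma U\log^5 n)$ times that of the best general routing. For arbitrarily large $U$, there are planar instances with $\gamma=1$ where this ratio is at least $U/10$.*

**Proof:** Scale the smallest capacity to 1. A routing with maximum utilization $u$ has node loads at most $Uu$. Conversely, the utilization of an arc is at most the load of its tail. Theorem 1 gives the upper bound.

The lower bound is the example of [10, Lemma 1] with its long paths shortened. Take a path $v_1,\dots,v_k$ with capacities $k\ge3$, and join every $v_i$ to a node $t$ with capacity 1. Then $U=4k+2$. A single demand of size $k$ from $v_1$ to $t$ is a gravity matrix and can be routed with utilization 1. Under OSPF, the first $v_i$ that forwards directly to $t$ receives the whole demand and has at most two next hops. Its arc to $t$ has utilization at least $k/2\ge U/10$. □

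It remains to prove Theorem 3. We scale so that $\alpha=1$, and write $W=\mu(N)$. We may assume that $W$ exceeds a large constant. Otherwise it suffices to give weight 1 to the arcs of a spanning tree and weight $n$ to all other arcs.

## 3. OSPF weights from two trees

Number the nodes $1,\dots,n$. A *pointer map* $f$ assigns to some nodes a neighbor with a smaller number, in such a way that iteration from any node in its domain reaches node 1. The resulting path from $v$ is the *$f$-ray* of $v$. Node 1 has a trivial ray.

Given pointer maps $f$ and $g$, the *meeting path* from $s$ to $t$ follows the $f$-ray of $s$ to its first node on the $g$-ray of $t$. It then follows the latter ray backward to $t$. The turning node is the largest common node of the two rays, so the path is simple.

**Lemma 5.** *There are weights at most $3^{n+1}$ that make every meeting path the unique shortest path between its ends.*

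**Proof:** Give weight $3^v$ to the arcs $(v,f(v))$ and $(g(v),v)$, and weight $3^{n+1}$ to all other arcs. We use induction on $k=\max\{s,t\}$. The case $s=t$ is trivial.

The arcs of the meeting path have distinct weights, all powers of 3 and at most $3^k$. Its length is therefore less than $3^{k+1}$, and a shortest path uses only arcs of weight at most $3^k$. If $s=k$, the only such arc leaving $s$ is $(s,f(s))$. If $t=k$, the only such arc entering $t$ is $(g(t),t)$. Remove this arc and apply induction. □

## 4. Confluent flows

A *flow from $\mu$ to $T$* sends $\mu(v)$ from each node $v$ along paths that meet $T$ only at their last node. It is *confluent* if all flow leaving a node uses the same arc.

**Theorem 6** (Chen et al. [5]). *If a digraph has a flow from $\mu$ to $T$ with all node loads, including those in $T$, at most $\ell$, then it has a confluent one with loads at most $(1+\ln|T|)\ell$.*

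We always apply this theorem to the support of the given flow. It does not control the total received by a set of many lightly loaded sinks, so we need a supplement.

**Lemma 7.** *Consider a flow from $\mu$ to $T$ in a digraph with $n\ge3$ nodes, with loads at most 1. Let $\mathcal S$ be a family of at most $n$ subsets of $T$, each receiving at most 1. Then the support contains a confluent flow in which every member of $\mathcal S$ receives $O(\log^2n)$.*

**Proof:** Cancel cycles, so that the support is acyclic. Measure packet sizes in units of $1/\ln n$. A packet is *small* if its size is less than 1, and *large* otherwise. Cut the mass of each node into small packets.

Process the nodes outside $T$ in topological order. While the current node holds a small packet and another packet, merge the two. If the result has size at least 2, split off a packet of size 1. In the end the node holds either one small packet or only packets with sizes in $[1,2)$. Each packet now independently chooses an outgoing arc, with probabilities proportional to the given flow.

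Let $S$ be a member of $\mathcal S$ or a single node. If it is a single node outside $T$, consider the process only until that node's turn. Let $h(v)$ be the probability that a random walk from $v$, with the same transition probabilities, reaches $S$. Put
$$\varphi(z)=\begin{cases}6z,&z<1,\\2^z-1,&1\le z<3,\end{cases}
\qquad
\Pi=\prod_{\text{packets}}\bigl(1+h(v)\varphi(z)\bigr),$$
where $v$ and $z$ are the location and size of a packet. Consider the three operations.

- A random move preserves $\Pi$ in expectation.
- A merge does not increase $\Pi$, because $\varphi(z+z')\le\varphi(z)+6z'$ for $z<2$ and $z'<1$.
- A split does not increase $\Pi$, because $(1+h(a-1))(1+h(b-1))\le1+h(ab-1)$ for $a,b\ge1$ and $0\le h\le1$.

Initially $\Pi\le\exp\bigl(6\ln n\sum_v\mu(v)h(v)\bigr)\le n^6$. If packets of total size $Y$ reach $S$, then finally $\Pi\ge2^Y$. Hence $\Pr[Y>8\log_2n]\le n^{-2}$.

There are at most $2n$ choices of $S$, so some outcome satisfies all these bounds. It defines a flow $F$ in which every node and every member of $\mathcal S$ receives less than 12, in the original units. Apply Theorem 6 to $F$.

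Call a node *small* if it sent a small packet in $F$. It has one outgoing arc in $F$, and all its predecessors are small. The flow on that arc is therefore unchanged by Theorem 6. So the mass that starts in $S\in\mathcal S$, or enters it from small nodes, is still less than 12.

Every other arc of $F$ entering $S$ carried a large packet, so there are at most $8\log_2n$ of them. Each now carries at most $12(1+\ln n)$. □

## 5. Bringing the traffic onto a mesh

Consider the acyclic digraph with nodes $(x,y)^-$ and $(x,y)^+$ for $1\le x,y\le r$, and arcs
$$(x,y)^-\to(x,y)^+,\qquad(x,y)^+\to(x+1,y)^-,\qquad(x,y)^+\to(x,y+1)^-.$$
An *$r$-mesh* is a subdivision of its underlying graph, with the inherited orientation. It has $r$ disjoint *rows*, directed rightward, and $r$ disjoint *columns*, directed upward. Both are called *lines*. Row $y$ and column $x$ share the path from $(x,y)^-$ to $(x,y)^+$.

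We call $(x,y)^+$ the *point* $(x,y)$. The *position* of a mesh node is the first point at or after it. This is well defined, since only points have two outgoing arcs.

**Lemma 8.** *For some integer $m\ge4$ with $m=\Theta(W)$, the network contains a $5m$-mesh and a flow from $\mu$ to the last nodes of its rows with loads at most $\Lambda=2W/m=O(1)$.*

The proof is in Appendix A. The flow may cross the mesh arbitrarily, so our first task is to separate the two.

### 5.1. Trimming the lines

Each line has a *live part*, which is a final segment of the line and initially all of it. A node is *live* if it belongs to some live part. Every flow path stops at its first live node. While the live part of some line receives more than $9\Lambda$, remove the first node from that part.

A node receives at most $\Lambda$, so no live part becomes empty. Just after a removal, the affected part still receives more than $8\Lambda$. This amount cannot fall until its next removal, since a path keeps its stopping node as long as that node is live. Each node lies on at most two lines, so at most $2W/(8\Lambda)=m/8$ lines are ever shortened. The other lines are *intact*.

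For each final stopping node, choose a line whose live part contains it, and call this line its *carrier*.

### 5.2. Choosing a corner

We give stopping nodes a column label and a row label. One label is the carrier. The other is chosen by a queue.

Scan the columns from left to right. At column $x$, put into the queue all stopping nodes whose carrier is a row and whose position is in column $x$. If the column is intact, take nodes from the queue and label them $x$, until the queue is empty or the nodes taken receive a total of at least $4\Lambda$. Call the column *clear* if it is intact and the queue is then empty.

At most $m/8+W/(4\Lambda)=m/4$ columns are not clear. The nodes with any given column label receive at most $14\Lambda$. A node positioned at or to the left of a clear column $c$ has column label at most $c$.

Choose $x^*\in[0,4m]$ to maximize the number of clear columns minus the number of other columns in $[1,x^*]$. The maximum is at least $7m/2$, so $x^*\ge7m/2$. By maximality, at least half the columns in every interval ending at $x^*$ are clear. Thus the clear columns $x^*=c_0>c_1>\cdots$ satisfy
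$$c_k\ge x^*-2k>2m\qquad(0\le k\le m/2).\tag{3}$$
Call these the *guard columns*. In the same way, define row labels, clear rows, and *guard rows* $y^*=d_0>d_1>\cdots$.

Put $Q=[m+1,x^*]\times[1,y^*]$, and let $T$ be the set of live nodes positioned in $Q$. Every stopping node in $T$ has received both labels.

### 5.3. Collecting the remaining traffic

For $1\le i\le m$, let *detour $i$* be the union of column $i$, column $4m+i$ and row $4m+i$. It is connected and avoids $T$.

From a stopping node outside $T$, any detour can be reached along the carrier without entering $T$, if we allow both directions and nodes that are not live. Indeed, on a column we go to row $4m+i$. On a row we go to column $i$ if the position has $x\le m$, and to column $4m+i$ otherwise.

Send the flow at such a node to the detour whose index is congruent modulo $m$ to the number of its carrier. Each detour serves ten lines, and so receives at most $90\Lambda$. From detour $i$, send the flow along the $i$-th intact row, starting at column $i$, to the first node of $T$ on that row. This row is among the first $2m$.

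Give that node of $T$ this row as its carrier and row label. As its column label, give it the $\lceil i/2\rceil$-th intact column in $[m+1,2m]$. These labels replace any earlier ones. By (3), the column label lies to the left of all guard columns.

We now have a flow from $\mu$ to $T$ with loads $O(1)$, in which the nodes with any given label receive $O(1)$. There are $10m\le n$ lines. After scaling, Lemma 7 gives a confluent flow from $\mu$ to $T$, whose paths we call *access paths*.

If the access path of a terminal $s$ ends at $p$, we say that $s$ *starts* at the position $(x,y)$ of $p$. It inherits the carrier of $p$ and its labels $\operatorname{col}(s)\in[x,x^*]$ and $\operatorname{row}(s)\in[y,y^*]$. We have shown the following.

**Observation 9.** *For some $L=O(\log^2n)$, the labels have these properties.*

1. *One label of $s$ is its carrier, which is live from $p$ onward. The other is an intact line.*
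2. *If $c\ge x$ is a guard column, then $\operatorname{col}(s)\le c$. The same holds for guard rows.*
3. *The terminals with any given line as a label have total mass at most $L$.*

## 6. Braiding the two trees

We now work in the ordinary directed grid formed by the live points of $Q$. An arc joins consecutive points of a live part.

The *upward route* of a terminal $s$ follows its carrier to column $\operatorname{col}(s)$ and then goes up. The first part is empty if the carrier is a column. The *rightward route* follows the carrier to row $\operatorname{row}(s)$ and then goes right. By Observation 9, the upward routes put load at most $2L$ on each point, and they never leave a guard column to the right. The symmetric statements hold for rightward routes.

### 6.1. Zones

Choose $J$ with $2^{J-1}\le m/2<2^J$. For $1\le j\le J$, put
$$x_j=c_{2^{J-j}},\qquad y_j=d_{2^{J-j}},\qquad Q_j=[m+1,x_j]\times[1,y_j].$$
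Also put $Q_0=\emptyset$ and $Q_{J+1}=Q$. *Zone $j$* is $Q_j\setminus Q_{j-1}$.

By (3) and Observation 9, the terminals starting outside $Q_j$ have mass at most $4L\,2^{J-j}$ for $1\le j\le J$. Since $W=O(2^J)$, this also holds for $j=0$ once $L$ is increased by a constant factor.

Call a demand *open in zone $j$* if at least one of its ends starts in zone $j-1$ or later. Let $\omega_j(s)$ be the total size of the demands that are open in zone $j$ and have $s$ as an end. This quantity is nonincreasing in $j$, and it equals $\mu(s)$ if $s$ starts in zone $j-1$ or later. Moreover,
$$\sum_s\omega_j(s)\le32L\,2^{J-j}\qquad(2\le j\le J+1).\tag{4}$$
A ray from $s$ has *$\omega_j$-mass* $\omega_j(s)$. Set
$$M=2L(1+\ln n),\qquad K=33L+M+(M+36L)(1+\ln n)=O(\log^4n).$$

### 6.2. Constructing one tree

**Lemma 10.** *Prescribe for each $Q_j$, $1\le j\le J$, either its top or its right side, alternating with $j$. One can choose at most one outgoing arc at each live point of $Q_J$ so that the rays from the starting points satisfy the following for every $j\le J$.*

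*(a) Every ray starting in $Q_j$ leaves it through the prescribed side.*

*(b) Each arc leaving $Q_j$ carries $\omega_j$-mass at most $jK$.*

*(c) An arc leaving $Q_j$ on a line that is not a guard carries only rays starting in zone $j$, of total mass at most $M$.*

**Proof:** We treat the zones in order. By symmetry, assume that the top side is prescribed for $Q_j$.

For $j=1$, send every terminal starting in $Q_1$ along its upward route to row $y_1+1$. These routes do not pass the guard column $x_1$. Theorem 6 makes the flow confluent with loads at most $M$, as required.

Let $j\ge2$. All earlier rays enter the strip
$$S=[x_{j-1}+1,x_j]\times[1,y_j]$$
from the left. We call the set of rays entering on one guard row a *trunk*. A trunk has $\omega_j$-mass at most $(j-1)K$. The rays entering on any other row have mass at most $M$, and by (c) their $\omega_j$-mass equals their mass.

*The sweep.* Cut $S$ into horizontal *bands*, just above each guard row. The *items* of a band are its trunk, if there is one, the other rays entering the band, and the terminals starting in it. We measure items by $\omega_j$.

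The *course* of an entering item continues along its row, and the course of a terminal is its rightward route. Each course stays within the rows of its band. It eventually follows a single row, its *final row*.

Scan the guard columns of $S$ from left to right and the bands from top to bottom. For the current column $c$ and band $\beta$, an item of $\beta$ is *eligible* if its course begins at or to the left of $c$ and it has not been fully assigned. Repeat the following steps until every band is closed.

1. Assign to $c$ all eligible items whose final row is the top row of $\beta$.
2. While $c$ has received less than $33L$, assign further eligible mass to it, splitting an item if necessary.
3. If no eligible item remains, close $\beta$, put $c(\beta)=c$, and move to the next band. If $c$ has received at least $33L$, move to the next guard column.

At least one move occurs in step 3. The strip has $2^{J-j}$ guard columns, so by (4) we never run out of columns.

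Each column has received less than $33L$ before its last round. Step 1 adds at most one trunk and terminal mass at most $L$. Thus a column receives at most $33L+(j-1)K$ from trunks and at most $34L$ from other items.

For every pair $(c,\beta)$ considered in the sweep, call the point of column $c$ on the top row of $\beta$ an *outlet* of $c$. Let $S^-$ consist of the points of each band $\beta$ with $x\le c(\beta)$, and let $S^+$ be the rest of zone $j$. Note that $c(\beta)$ does not increase as we go upward.

*Arcs in $S^-$.* Leave the trunks aside for the moment. Send the mass assigned to $c$ along its course to the last point in column $c$, and then up to the outlet in its band. By step 1, it meets no outlet earlier. The load of a point is at most $M+L$ from final rows, $L$ from initial vertical segments, and $34L$ from the segments leading up to outlets.

Identify all outlets of each column with a single sink, and apply Theorem 6. In the resulting confluent flow, each column receives at most $(M+36L)(1+\ln n)$.

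Now direct each trunk along its guard row to the first outlet of its band, which belongs to the column it was assigned to. This agrees with the arcs already chosen, because the flow can leave a point on the top row of a band only to the right.

*Arcs in $S^+$.* Send the terminals starting in $S^+$ along their upward routes to row $y_j+1$. Until then they stay in $S^+$, because $x_{j-1}$ and $x_j$ are guards and $c(\beta)$ does not increase upward. Theorem 6 makes this flow confluent with loads at most $M$.

*Joining the parts.* From every outlet, direct its column upward to row $y_j+1$. A point of zone $j$ above an outlet lies either in $S^+$ or in column $c(\beta)$ of its own band $\beta$. In the first case no rightward arc was chosen there, because the column is a guard. In the second case none was chosen, because the flow stays in $S^-$. So there is no conflict.

Every ray now leaves through the top, which proves (a). Only the flow in $S^+$ leaves on columns that are not guards, which proves (c). Finally, an exit arc carries $\omega_j$-mass at most
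$$33L+(j-1)K+(M+36L)(1+\ln n)+M=jK.\qquad\square$$

### 6.3. Bounding the loads

**Proof of Theorem 3:** Apply Lemma 10 twice, with the two opposite alternating patterns. At every live point of zone $J+1$ other than $(x^*,y^*)$, choose any outgoing arc within $Q$. One exists, because the point is live and the last row and column of $Q$ are intact.

Expand the grid arcs into paths of $G$. Let each node of $T$ that is not a point be followed by its successor in the mesh, and add the access paths to both systems. This gives two maps $f$ and $g$ whose rays from all terminals end at $(x^*,y^*)$.

The union of the two maps is acyclic. Outside $T$ it is the forest of access paths, inside $T$ it follows the mesh orientation, and no arc leaves $T$. So $f$ and $g$ are pointer maps for a common numbering. By Lemma 5, it suffices to bound the loads of the meeting paths.

Let $2\le j\le J$, and take an $f$-ray and a $g$-ray that both start in $Q_{j-1}$. One leaves $Q_{j-1}$ on the right and $Q_j$ at the top. It therefore crosses the rectangle
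$$[x_{j-1}+1,x_j]\times[y_{j-1}+1,y_j]$$
from bottom to top. The other crosses this rectangle from left to right. Hence the two rays share a point in zone $j$.

Now let $v\in T$ be positioned in zone $j$. If a demand is not open in zone $j$, both its ends start in $Q_{j-2}$. Their rays meet in zone $j-1$ at the latest, so its meeting path avoids $v$.

Every demand using $v$ is therefore open in zone $j$. The $f$-ray of its source or the $g$-ray of its destination contains $v$. For $j\le J$, all rays of one map through $v$ leave $Q_j$ on the same arc, so Lemma 10(b) bounds the load of $v$ by $2jK$. For $j=J+1$, inequality (4) bounds it by $16L$.

Finally, let $v\notin T$. A demand uses $v$ only if the access path of one of its ends does. All access paths through $v$ end at the same node, so the load of $v$ is at most $L$ by Observation 9.

Every load is thus at most $2JK=O(\log^5n)$. □

## 7. Conclusion and future work

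On networks excluding a fixed minor, with gravity demands and weights of $O(n)$ bits, the worst-case OSPF gap in utilization is linear in $U$ up to a polylogarithmic factor. Even splitting is not needed to achieve this. The excluded minor is used only to obtain grid minors of size linear in the treewidth of subgraphs. The proofs therefore apply to any subgraph-closed class with that property.

The main open question is whether Theorem 2 holds without discarding traffic. It does if traffic may be divided among $\lceil\log_2n\rceil+1$ weight settings. Since $|D|\le n\lambda_{\rm OPT}$, applying the theorem $\lceil\log_2n\rceil$ times with $\varepsilon=1/2$ leaves total demand at most $\lambda_{\rm OPT}$. The combined load is $O(\log^7n)\,\lambda_{\rm OPT}$.

We have not given a polynomial-time construction or one with small weights. Our routes may also be long, so the theorems do not bound the summed link cost minimized in [10]. These extensions remain open, as does the case of arbitrary bounded-degree networks.

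## Appendix A: A mesh linked to the traffic

We use two published facts.

- An $H$-minor-free graph of treewidth $t$ has a square grid minor of side $\lfloor c_Ht\rfloor$, where $c_H>0$ depends only on $H$ [8].
- For every node set $X$ in a graph of treewidth $t$, there is a separation $(A,B)$ of order at most $t+1$ such that $A\setminus B$ and $B\setminus A$ each contain at most $2|X|/3$ nodes of $X$ [13].

The construction of $X$ below is a standard one (see [9]). Deleting edges in order to link a grid to the terminals follows an idea of [3].

**Proof of Lemma 8:** *A well-linked set.* Put $\theta=\lfloor W/4\rfloor$. By (1), every node has mass at most 1. Also, a separation of order at most $\theta$ has one side of mass at most $\theta$, its *light* side, and the other side has mass at least $3\theta$. In particular, a side of mass at most $2\theta$ is light.

Among separations $(A,B)$ of order at most $\theta$ with $A$ light, minimize $|B\setminus A|$. The pair $(\emptyset,N)$ qualifies. Every minimizer has order exactly $\theta$, since otherwise a node of $B\setminus A$ could be added to $A$. Fix a minimizer and put $X=A\cap B$.

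For every separation $(A',B')$ of order at most $\theta$ with $A'$ light, we claim that
$$|X\cap A'|\le|A'\cap B'|.\tag{5}$$
Suppose not. The separator of $(A\cup A',B\cap B')$ is contained in $(X\setminus A')\cup(A'\cap B')$, so it has fewer than $\theta$ nodes. The first side has mass at most $2\theta$ and contains $A$. This gives a minimizer of order less than $\theta$, a contradiction.

By (5), and since $|X|=\theta$, every separation of $G$ satisfies
$$\min\{|X\cap A'|,|X\cap B'|\}\le|A'\cap B'|.\tag{6}$$

*The mesh.* Let $G'$ be an edge-minimal spanning subgraph in which (6) holds for all separations. By the second fact, its treewidth is at least $\theta/3-1$. By the first, it has a grid minor of side $10m$ for some $m=\Theta(W)$ with $4\le m\le\theta$.

Partition this grid into $2\times2$ blocks. Use the lower left node of block $(x,y)$ as $(x,y)^-$, and contract its other three nodes to $(x,y)^+$. This exhibits the unsubdivided $5m$-mesh as a minor. That graph has maximum degree 3, so $G'$ contains a subdivision of it.

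For a separation of order at most $m$, the lines avoiding the separator have a nonempty connected union. We say that the separation *points to* the side containing them.

We claim that no separation $(A,B)$ of $G'$ of order at most $m$ has $X\subseteq A$ and points to $B$. Suppose otherwise, and choose one with $|B|$ minimum. Some row lies in $B\setminus A$. Let $e=uv$ be an edge of that row.

By minimality of $G'$, the graph $G'-e$ has a separation $(A',B')$ violating (6). Let $k$ be its order. It is not a separation of $G'$, so we may assume that $u\in A'\setminus B'$ and $v\in B'\setminus A'$.

The pair $(A'\cup B,B'\cap A)$ is a separation of $G'$, since both ends of $e$ lie in $B$. Its sides contain $X\cap A'$ and $X\cap B'$, respectively, so by (6) its order is at least $k+1$. The orders of this pair and of $(B'\cup A,A'\cap B)$ sum to $k+|A\cap B|$. The latter pair is therefore a separation of $G'-e$ of order at most $m-1$. It follows that
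$$(B'\cup A\cup\{u\},\;A'\cap B)$$
is a separation of $G'$ of order at most $m$. Its first side contains $X$, and its second side is smaller than $B$ because it misses $v$. So it points to its first side. By symmetry, so does $(A'\cup A\cup\{v\},\,B'\cap B)$.

Some row avoids these two separators and $A\cap B$, since together they have at most $3m$ nodes. This row lies in $B$ but avoids both $A'\cap B$ and $B'\cap B$. This contradiction proves the claim.

*The flow.* Let $Y$ be the set of last nodes of the rows. For $Z\subseteq N$, let $A$ consist of $Z$ and the components of $G-Z$ that miss $Y$. Let $B$ consist of $Z$ and the other components. By the max-flow min-cut theorem for node capacities, it suffices to show that $\mu(A)\le\Lambda|Z|$.

If $|Z|\ge m/2$, then $\mu(A)\le W\le\Lambda|Z|$. Otherwise $(A,B)$ points to $B$, since a row avoiding $Z$ ends in $Y$. If $B$ were light, (5) would give $|X\cap B|\le|Z|$. Then $(A\cup X,B)$ would have order at most $2|Z|<m$ and would point to $B$, contrary to the claim. Hence $A$ is light, and (1) gives $\mu(A)\le|Z|\le\Lambda|Z|$. □

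## References

1. M. Bentert and S. Schmid, "The complexity of traffic engineering in segment routing networks," arXiv:2611.18152, 2026.
2. A. Bley, "On the approximability of the minimum congestion unsplittable shortest path routing problem," in Proc. IPCO, 2005.
3. C. Chekuri, S. Khanna, and F.B. Shepherd, "Edge-disjoint paths in planar graphs," in Proc. FOCS, 2004.
4. C. Chekuri, S. Khanna, and F.B. Shepherd, "Multicommodity flow, well-linked terminals, and routing problems," in Proc. STOC, 2005.
5. J. Chen, R.D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," Journal of the ACM, vol. 54, no. 4, 2007.
6. J. Chen, R. Rajaraman, and R. Sundaram, "Meet and merge: Approximation algorithms for confluent flows," in Proc. STOC, 2003.
7. M. Chiesa, G. Kindler, and M. Schapira, "Traffic engineering with Equal-Cost-MultiPath: An algorithmic perspective," in Proc. INFOCOM, 2014.
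8. E.D. Demaine and M. Hajiaghayi, "Linearity of grid minors in treewidth with applications through bidimensionality," Combinatorica, vol. 28, no. 1, 2008.
9. R. Diestel, T.R. Jensen, K.Yu. Gorbunov, and C. Thomassen, "Highly connected sets and the excluded grid theorem," Journal of Combinatorial Theory, Series B, vol. 75, 1999.
10. B. Fortz and M. Thorup, "Increasing Internet capacity using local search," Computational Optimization and Applications, vol. 29, pp. 13–48, 2004.
11. M. Parham, T. Fenz, N. Süss, K.-T. Foerster, and S. Schmid, "Traffic engineering with joint link weight and segment optimization," in Proc. CoNEXT, 2021.
12. J.S. Pym, "A proof of the linkage theorem," Journal of Mathematical Analysis and Applications, vol. 27, 1969.
13. N. Robertson and P.D. Seymour, "Graph minors. II. Algorithmic aspects of tree-width," Journal of Algorithms, vol. 7, 1986.
14. Y. Wang, Z. Wang, and L. Zhang, "Internet traffic engineering without full mesh overlaying," in Proc. INFOCOM, 2001.
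15. D. Xu, M. Chiang, and J. Rexford, "Link-state routing with hop-by-hop forwarding can achieve optimal traffic engineering," IEEE/ACM Transactions on Networking, vol. 19, no. 6, 2011.
16. Y. Zhang, M. Roughan, N. Duffield, and A. Greenberg, "Fast accurate computation of large-scale IP traffic matrices from link loads," in Proc. SIGMETRICS, 2003.
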